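# How far the inadequacy of variational Bayesian interval estimates extends to finite samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Titterington (2005) proved that variational Bayes interval estimates for normal mixtures are too narrow in the large-sample limit. We ask how much of this is true for a fixed data set. Consider a one-parameter exponential family with missing data, under a prior that is log-concave in the natural parameter. At every stationary point of the variational algorithm, the equal-tailed $1-\alpha$ interval is shown to have exact posterior probability between $(1-\alpha)e^{-K}$ and $\min\{(1-\alpha)e^{-\alpha K/7},(1-\alpha/2)^{1+K}\}$, where $K$ is the gap between the log evidence and its variational bound. Neither the lower bound nor the base $1-\alpha/2$ can be improved.

For a mixing weight in a general finite mixture with a Dirichlet prior, the nominal level can be exceeded, but the probability of an equal-tailed 95% interval is always below 0.96. For $m$ known components and a symmetric Dirichlet prior with parameter at least one, the variational variance is always too small when $m=2$. The corresponding matrix ordering fails for every $m\ge3$. Under the uniform prior, a variational variance can be too large by a factor of order $m$, but never by more than $2m+2$.

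## 1 INTRODUCTION

Variational Bayes replaces the joint posterior distribution of parameters and missing data by a product of two factors (Attias (1999)). The method is fast, and it is widely believed to understate uncertainty. For mixtures, Humphreys and Titterington (2000) saw this effect in examples, and Wang and Titterington (2005) proved it asymptotically: the limiting variational covariance matrix of a normal mixture is dominated by the inverse of the Fisher information.

Later work has widened the class of models, but still rests on large-sample approximations. Wang and Blei (2019) proved a Bernstein–von Mises theorem for variational posteriors, and Han and Yang (2019) bounded the error of the normal approximation in latent variable models. Pham et al. (2026) obtained the covariance ordering and the limiting coverage for overfitted mixtures. Hjort and Titterington (2026) compared the limiting variances of several approximations for a mixture of two known densities.

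Exact comparisons are available when a Gaussian target is approximated by a factorised Gaussian. The marginal variances are then too small (Margossian and Saul (2023)), although variances in other directions can be too large (Odgers et al. (2026)). Turner and Sahani (2011) gave other examples in which a factorised approximation is broader than its target.

These results do not say whether an interval computed from a given sample of fifty observations falls short of its nominal level. In a small sample the variational posterior is skewed, its centre differs from that of the exact posterior, and the algorithm may have several fixed points. We know of no earlier answer, even for a mixture of two known densities.

In this paper we answer the question for one-parameter exponential families with missing data and log-concave priors. Equal-tailed variational intervals fall short for every data set with missing information, and the shortfall is bounded on both sides in terms of the variational gap. For the weights of a general mixture with a Dirichlet prior we prove a slightly weaker universal bound. We then study the covariance ordering of Wang and Titterington for known components. Under the uniform prior it holds at every sample size if and only if there are two components, and the worst violation is of the exact order of the number of components.

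Our main tools are the convex transformations of van Zwet (1964) and the crossing argument of Karlin and Novikoff (1963). When the variational factor is normal, the fact that the nominal level is not exceeded follows from Anderson's (1955) inequality; see also Hargé (2004). The difficulty lies in allowing arbitrary skewness and in quantifying the shortfall.

## 2 THE MODELS AND THEIR VARIATIONAL APPROXIMATIONS

Throughout, the observed data $Y$ are fixed, $S$ denotes the missing data, and $0<p(Y)<\infty$. The approximation $q(\theta)q(S)$ is found by maximising the negative free energy
$$\mathcal F=\mathbb E_q\log\frac{p(\theta,S,Y)}{q(\theta)q(S)}$$
over each factor in turn. A *stationary point* is a pair of factors left unchanged by both steps. In particular, every global maximiser is a stationary point. The *variational gap* is
$$K=\log p(Y)-\mathcal F\ge0 .$$

Our first model has a real parameter $\theta$ and joint density
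$$p(\theta,S,Y)=p_0(S)\exp\{\theta\,t(S)-V(\theta)\},\qquad V\text{ convex}. \tag{1}$$
Here $p_0$, $t$ and $V$ may depend on $Y$, and $V$ may be infinite outside an interval. This covers the one-parameter case of the exponential families with missing values of Wang and Titterington (2004), under any prior that is log-concave in $\theta$. The stationarity equations are
$$q(\theta)\propto e^{\theta\bar t-V(\theta)},\qquad q(S)\propto p_0(S)e^{\bar\theta t(S)}, \tag{2}$$
where $\bar t=\mathbb E_qt(S)$ and $\bar\theta=\mathbb E_q\theta$ are finite.

Our second model is a sample of size $n\ge1$ from a mixture $\sum_{s=1}^m\pi_sp_s$. The weights $\boldsymbol\pi$ have a symmetric Dirichlet prior with parameter $a>0$, and are a priori independent of any unknown parameters in the $p_s$. Put $T=n+ma$, and let $M_s$ be $a$ plus the number of observations from component $s$. Given the labels, the exact posterior of $\boldsymbol\pi$ is $\mathcal D(M_1,\dots,M_m)$. The variational factor is
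$$q(\boldsymbol\pi)=\mathcal D(\lambda_1,\dots,\lambda_m),\qquad \lambda_s=a+\sum_{i=1}^n r_{is}, \tag{3}$$
where $r_{is}$ is the variational probability that observation $i$ has label $s$. Note that $\sum_sM_s=\sum_s\lambda_s=T$.

When the components are known, write $c_{is}=p_s(y_i)$ and let $\psi$ be the digamma function. Stationarity then means (3) together with
$$r_{is}=\frac{c_{is}g_s}{\sum_jc_{ij}g_j},\qquad g_s=e^{\psi(\lambda_s)}. \tag{4}$$
For $m=2$ this model has the form (1), with $\theta=\log(\pi_1/\pi_2)$, $t=M_1$ and $V(\theta)=T\log(1+e^\theta)$.

We shall use the inequalities
$$x-1<e^{\psi(x)}<x-\tfrac38\quad(x\ge1),\qquad \frac1x<\psi'(x)<\frac1{x-1}\quad(x>1). \tag{5}$$
The first pair follows from $1/(2x)<\log x-\psi(x)<1/x$ (see Alzer (1997)), and the second from $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$.

Finally, fix $\alpha\in(0,1)$ and put
$$\beta=\alpha/2,\qquad \tau=-\log(1-\beta),$$
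so that $\alpha/2<\tau<\alpha$. The *equal-tailed interval* of a distribution runs from its $\beta$ quantile to its $1-\beta$ quantile. It is preserved by monotone reparametrisation.

## 3 THE EXACT POSTERIOR PROBABILITY OF VARIATIONAL INTERVALS

In this section we first express the exact posterior as a convex reweighting of the variational factor. We then show that such a reweighting moves probability out of every equal-tailed interval.

**Lemma 1.** *At a stationary point of model (1),*
$$p(\theta|Y)=e^{-K}q(\theta)f(\theta-\bar\theta),\qquad f(x)=\mathbb E_q\,e^{x\{t(S)-\bar t\}}. \tag{6}$$

*Proof.* By (1) and (2), there is a constant $Z$ such that
$$p(\theta,S,Y)=Z\,q(\theta)q(S)\exp[(\theta-\bar\theta)\{t(S)-\bar t\}].$$
The exponent has mean zero under $q$, so $\log Z=\mathcal F$. Now sum over $S$ and divide by $p(Y)$. $\square$

The function $f$ is convex, and Jensen's inequality gives $f\ge f(0)=1$. Also $e^K=\mathbb E_qf(\theta-\bar\theta)$, so $K>0$ unless $t(S)$ is determined by the data.

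**Lemma 2.** *Let $X$ have a log-concave density, mean zero and equal-tailed interval $C$. Let $\varphi:\mathbb R\to[0,\infty]$ be convex with $\varphi(0)=0$. Then*
$$\mathbb E\{\varphi(X/\kappa)\mid X\in C\}\le D\,\mathbb E\varphi(X) \tag{7}$$
*for each of the pairs*
$$(\kappa,D)=\Big(1-\frac\alpha7,\;1\Big),\qquad(\kappa,D)=\Big(1-\tau,\;\frac{1-\tau}{1-\alpha}\Big).$$

*Proof.* We may assume that $\mathbb E\varphi(X)<\infty$. Write $\varphi(x)=\varphi(\max(x,0))+\varphi(\min(x,0))$. Since $-X$ also satisfies the hypotheses, it is enough to treat a nondecreasing $\varphi$ that vanishes on $(-\infty,0]$.

We first reduce the problem to one distribution. Let $U$ be uniform on $(0,1)$ and put $W=1+\log U$. Then $W$ has mean zero and density $e^{w-1}$ on $(-\infty,1)$. The distribution function $F$ of $X$ is log-concave (Prékopa (1973)). Therefore
$$\xi(w)=F^{-1}(e^{w-1}),\qquad w<1, \tag{8}$$
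being the inverse of $1+\log F$, is increasing and convex. We take $X=\xi(W)$, so that $\{X\in C\}$ is the event $A=\{\beta\le U\le1-\beta\}$.

Jensen's inequality gives $\xi(0)\le\mathbb E\xi(W)=0$. On $A$ we have $W<1-\tau\le\kappa$ almost surely, and hence
$$X\le\kappa\,\xi(W/\kappa)+(1-\kappa)\xi(0)\le\kappa\,\xi(W/\kappa).$$
The function $\zeta=\varphi\circ\xi$ is finite, convex and nondecreasing on $(-\infty,1)$, and it vanishes on $(-\infty,0]$. It thus suffices to prove that
$$\mathbb E\{\zeta(W/\kappa)\mid A\}\le D\,\mathbb E\zeta(W).$$

Put $w_1=\max\{0,(1+\log\beta)/\kappa\}$. The conditional density of $W/\kappa$ given $A$ is zero on $(0,w_1)$. On $(w_1,1)$ it equals $R(w)e^{w-1}$, where
$$R(w)=\frac{\kappa}{1-\alpha}\,e^{-(1-\kappa)w}\,\mathbf 1\{\kappa w\le1-\tau\}.$$
Since $R\le\kappa/(1-\alpha)$, the result follows for the second pair.

For the first pair, define
$$\Delta(w)=P(W/\kappa>w\mid A)-P(W>w),\qquad 0<w\le1 .$$
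This function is positive on $(0,w_1)$. On $(w_1,1)$ its derivative is $\{1-R(w)\}e^{w-1}$, where $R$ is nonincreasing and vanishes near 1. Thus, after a possibly empty interval of decrease, $\Delta$ increases to $\Delta(1)=0$. Consequently there is a $w_0\in[0,1)$ such that $\Delta\ge0$ before $w_0$ and $\Delta\le0$ after it. The right derivative $\zeta'$ is nonnegative and nondecreasing, so
$$\mathbb E\{\zeta(W/\kappa)\mid A\}-\mathbb E\zeta(W)=\int_0^1\zeta'\Delta\le\zeta'(w_0)\int_0^1\Delta .$$
Since $\mathbb EW_+=1/e$, the last integral is nonpositive provided that
$$e\,\mathbb E(W_+\mid A)\le1-\alpha/7. \tag{9}$$

If $\beta\ge1/e$, then $W\ge0$ on $A$. Jensen's inequality then bounds the left side of (9) by $e(1-\log2)<6/7$.

If $\beta<1/e$, the left side of (9) equals $\{1-e(1-\beta)\tau\}/(1-2\beta)$. Moreover,
$$(1-\beta)\tau=\beta-\sum_{j\ge2}\frac{\beta^j}{j(j-1)}\ge\beta-\frac{\beta^2}2-\frac{\beta^3}{6(1-\beta)}\ge\beta-0.6\beta^2 .$$
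So (9) follows from $e(1-0.6\beta)\ge(16-4\beta)/7$, which holds for $\beta\le0.4$. $\square$

We can now prove the main result.

**Theorem 1.** *Consider any stationary point of model (1), and let $C$ be the equal-tailed $1-\alpha$ interval of $q(\theta)$. Then*
$$(1-\alpha)e^{-K}\le P(\theta\in C\mid Y)\le\min\Big\{(1-\alpha)e^{-\alpha K/7},\;(1-\alpha/2)^{1+K}\Big\}. \tag{10}$$
*In particular, $P(\theta\in C\mid Y)<1-\alpha$ unless $t(S)$ is determined by the data.*

*Proof.* Under $q$, the variable $X=\theta-\bar\theta$ has a log-concave density and mean zero. By (6),
$$P(\theta\in C\mid Y)=(1-\alpha)e^{-K}\,\mathbb E_q\{f(X)\mid\theta\in C\}.$$
The lower bound follows from $f\ge1$.

Take either pair $(\kappa,D)$ from Lemma 2, and note that $D\ge1$. Jensen's inequality gives $f(x)\le f(x/\kappa)^\kappa$. A second application of it, followed by (7) with $\varphi=f-1$, gives
$$\mathbb E_q\{f(X)\mid\theta\in C\}\le\big[\mathbb E_q\{f(X/\kappa)\mid\theta\in C\}\big]^\kappa\le\{1+D(e^K-1)\}^\kappa\le De^{\kappa K}.$$
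Therefore $P(\theta\in C\mid Y)\le(1-\alpha)De^{-(1-\kappa)K}$. The first pair yields the first upper bound. The second yields $(1-\tau)e^{-\tau K}\le e^{-\tau(1+K)}$, which is the second. $\square$

Thus, at a fixed level and along any sequence of models of the form (1), the probability of $C$ tends to its nominal value if and only if $K\to0$. It tends to zero if and only if $K\to\infty$. The data need not come from the model.

**Remark 1.** *With a proper prior and a measurable choice of stationary point, averaging (10) over the data gives*
$$\int P_\theta\{\theta\in C(Y)\}\,p(\theta)\,d\theta\le(1-\alpha)\,\mathbb E\,e^{-\alpha K/7}.$$
*Hence, if $K>0$ with positive probability, $C$ is not a valid $1-\alpha$ confidence interval. For a mixture of two known normal densities this applies at every sample size.*

With several parameters, the marginal reweighting need not have its minimum at the variational mean, and the proof above breaks down. For mixing weights, however, little is lost. The next result covers the full model of Wang and Titterington (2005), with unknown means and precision matrices.

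**Theorem 2.** *In the mixture model of Section 2, with known or unknown components, let $q(\boldsymbol\pi)$ have the form (3). Let $C$ be its equal-tailed $1-\alpha$ interval for $\pi_s$. Then*
$$P(\pi_s\in C\mid Y)\le\gamma(\alpha):=\max_{\rho\ge1}\{(1-\beta)^\rho-\beta^\rho\}.$$
*In particular, $\gamma(0.05)=0.9595\ldots<0.96$.*

*Proof.* It suffices to prove the bound conditionally on the labels. Then $\pi_s$ is $\mathrm{Beta}(M_s,T-M_s)$, whereas under $q$ it is $\mathrm{Beta}(\lambda_s,T-\lambda_s)$. Put $\theta=\log\{\pi_s/(1-\pi_s)\}$. Its variational density is log-concave, and the ratio of its conditional density to its variational density is proportional to $e^{z\theta}$, where $z=M_s-\lambda_s$. Replacing $\theta$ by $-\theta$ if necessary, we may assume that $z\ge0$.

Let $F$ be the variational distribution function of $\theta$, and define $\xi$ by (8). The conditional density of $F(\theta)$ is
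$$k(u)\propto\exp\{z\,\xi(1+\log u)\},\qquad 0<u<1 .$$
Thus $\log k$ is a nondecreasing convex function of $\log u$. Choose $k_0(u)=bu^{\rho-1}$ to agree with $k$ at $\beta$ and $1-\beta$. Then $\rho\ge1$, and convexity gives $k\le k_0$ on $[\beta,1-\beta]$ and $k\ge k_0$ elsewhere. It follows that
$$\int_\beta^{1-\beta}k\le\frac{\int_\beta^{1-\beta}k_0}{\int_0^1k_0}=(1-\beta)^\rho-\beta^\rho .$$
For $\beta=0.025$, differentiation shows that the maximum is at $\rho=1.3597\ldots$, which gives the stated value. $\square$

The comparison with a chord is the device used for unbiased tests in exponential families (Lehmann and Romano (2005), Chapter 4). Section 5 shows that $\gamma(\alpha)$ cannot be replaced by $1-\alpha$.

## 4 COMPARISON OF VARIATIONAL AND EXACT POSTERIOR COVARIANCE MATRICES

In this section the components are known. Moments without a subscript refer to the exact posterior, and $\bar M_s=\mathbb EM_s$.

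**Lemma 3.** *For every $h\in\mathbb R^m$,*
$$T(T+1)\,\mathrm{Var}_q(h'\boldsymbol\pi)=\min_b\sum_s\lambda_s(h_s-b)^2,$$
$$T(T+1)\,\mathrm{Var}(h'\boldsymbol\pi)=\min_b\sum_s\bar M_s(h_s-b)^2+\mathrm{Var}(h'M).$$

*Proof.* The second moments of the Dirichlet distribution give
$$T(T+1)\,\mathbb E\{(h'\boldsymbol\pi-b)^2\mid M\}=\sum_sM_s(h_s-b)^2+(h'M-bT)^2 .$$
After averaging over $M$, both terms are minimised at $b=h'\bar M/T$. The variational formula is the case in which $M$ is constant. $\square$

**Theorem 3.** *Suppose that $m=2$, that $a\ge1$ and that all the $c_{is}$ are positive. Then $\mathrm{Var}_q(\pi_1)<\mathrm{Var}(\pi_1)$ at every stationary point.*

*Proof.* Write $\lambda=\lambda_1$, $M=M_1$, $v=\mathrm{Var}(M)>0$ and $L_i=c_{i1}/c_{i2}$. By Lemma 3, we must show that
$$\lambda(T-\lambda)<\bar M(T-\bar M)+Tv. \tag{11}$$
For $0<x<T$ define
$$w_i(x)=\frac{L_ix}{L_ix+T-x},\qquad H(x)=a+\sum_iw_i(x)-x .$$
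The function $TH(x)/\{x(T-x)\}$ is the derivative of the strictly concave function
$$a\log\{x(T-x)\}+\sum_i\log(L_ix+T-x).$$
Hence $H$ has a unique zero $\ell$, and is positive before $\ell$ and negative after it.

We first show that $\lambda(T-\lambda)\le\ell(T-\ell)$. By symmetry, suppose that $\lambda\le T/2$, and put $o=g_1/g_2$. Integrating the bounds on $\psi'$ in (5), and using $a\ge1$, gives
$$\frac{\lambda-a}{T-\lambda-a}\le o\le\frac\lambda{T-\lambda}\le1 .$$
The upper bound implies that $r_{i1}\le w_i(\lambda)$, so $H(\lambda)\ge0$. Next,
$$w_i(T/2)=\frac{r_{i1}}{r_{i1}+o(1-r_{i1})}$$
is a concave function of $r_{i1}$, and the $r_{i1}$ have average $(\lambda-a)/n$. Jensen's inequality and the lower bound on $o$ give $\sum_iw_i(T/2)\le n/2$, that is, $H(T/2)\le0$. Thus $\lambda\le\ell\le T/2$, which proves the claim.

It remains to prove (11) with $\ell$ in place of $\lambda$. With $\delta=\ell-\bar M$, this reads
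$$\delta(T-\ell-\bar M)<Tv. \tag{12}$$
Only the case of a positive left side needs attention. Exchanging the components changes the sign of both factors, so we may now assume that $\delta>0$ and $\ell+\bar M<T$. In particular, $\bar M<T/2$.

Let $z_i$ indicate that observation $i$ has label 1. Put $u_i=\mathbb Ez_i$ and $v_i=\mathrm{Cov}(z_i,M)$, so that $\sum_iv_i=v$. Given the other labels, the odds of $z_i=1$ are $L_iM^{(i)}/(T-1-M^{(i)})$, where $M^{(i)}=M-z_i$. Therefore $\mathbb E\{z_i(T-M)\}=L_i\,\mathbb E\{(1-z_i)M\}$, or
$$u_i(T-\bar M)-v_i=L_i\{(1-u_i)\bar M-v_i\}.$$
Writing $w_i=w_i(\ell)$, we also have $w_i(T-\ell)=L_i(1-w_i)\ell$. Elimination of $L_i$ yields
$$w_i-u_i=\delta\Big\{\frac{w_i(1-u_i)}\ell+\frac{u_i(1-w_i)}{T-\ell}\Big\}+v_i\Big\{\frac{w_i}\ell-\frac{1-w_i}{T-\ell}\Big\}. \tag{13}$$

Since $\mathbb E(\pi_1\mid S)=M/T$ and $\mathbb E(z_i\mid\pi_1)=w_i(T\pi_1)$,
$$v_i=T\,\mathrm{Cov}\{w_i(T\pi_1),\pi_1\}\ge0 .$$
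The last terms in (13) therefore sum to at most $v/\ell$. Also, both $u_i=\mathbb Ew_i(T\pi_1)$ and $w_i$ are ordered in the same way as the $L_i$. With $\bar u=(\bar M-a)/n$, Chebyshev's sum inequality gives
$$\sum_iw_i(1-u_i)\le(\ell-a)(1-\bar u),\qquad\sum_iu_i(1-w_i)\le(T-\ell)\bar u .$$
Summing (13), we obtain
$$\delta\le\delta\{1-a(1-\bar u)/\ell\}+v/\ell,$$
and hence $a\delta(1-\bar u)\le v$. Finally, $\bar M<T/2$ implies that $\bar u\le\bar M/T$. Thus $\delta(T-\bar M)\le Tv/a\le Tv$, which implies (12). $\square$

For more components the ordering holds up to a factor that depends on neither the sample size nor the data.

**Theorem 4.** *Suppose that the $m$ components are known and that $a\ge1$. At every stationary point,*
$$\mathrm{Cov}_q(\boldsymbol\pi)\le(2m+2)\,\mathrm{Cov}(\boldsymbol\pi),$$
*in the sense that the difference is nonnegative definite.*

*Proof.* By Lemma 3, it suffices to show that $\lambda_s\le(2m+2)\bar M_s$ for every $s$. Let $X$ have density proportional to
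$$\Phi(x)=\prod_{s=1}^mx_s^{a-1}e^{-x_s}\prod_{i=1}^n\Big(\sum_{s=1}^mc_{is}x_s\Big),\qquad x\in(0,\infty)^m .$$
Expanding the second product shows that this is a mixture of products of $\mathrm{Gamma}(M_s,1)$ densities, weighted by the exact posterior of the labels. Hence $\mathbb EX_s=\bar M_s$.

The function $\log\Phi$ is concave. At $g=(g_1,\dots,g_m)$, equations (3)–(5) give
$$\frac{\partial\log\Phi}{\partial x_s}(g)=\frac{\lambda_s-1-g_s}{g_s}\in\Big(-\frac1{g_s},0\Big).$$
The tangent plane at $g$ therefore shows that $\Phi(x)\le e^m\Phi(g)$ for all $x$.

We now shrink towards $g$, a standard device for log-concave densities. For $0<t<1$,
$$\Phi\{(1-t)x+tg\}\ge\Phi(x)^{1-t}\Phi(g)^t\ge e^{-tm}\Phi(x)\ge(1-t)^m\Phi(x).$$
The map $x\mapsto(1-t)x+tg$ has Jacobian $(1-t)^m$, and its image lies in $\{x_s\ge tg_s\}$. It follows that $P(X_s\ge tg_s)\ge(1-t)^{2m}$. Integration over $t$ gives $\bar M_s\ge g_s/(2m+1)$. Since $\bar M_s\ge1$, we conclude that $\lambda_s<g_s+1\le(2m+2)\bar M_s$. $\square$

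## 5 EXAMPLES SHOWING THE LIMITS OF THE RESULTS

All the examples are mixtures with known components. Some are specified through the matrix $(c_{is})$, whose rows matter only up to scale. Any positive matrix arises from the normal densities $\mathcal N(e_s,I_m)$, where $e_s$ is the $s$th coordinate vector, on taking $y_i=(\log c_{i1},\dots,\log c_{im})$.

Zero entries are only a convenience. The $r_{is}$ range over a compact set, and (4) is continuous as long as no row vanishes. Hence the strict inequalities in Propositions 2 and 3, which hold at every stationary point, persist for all nearby positive matrices.

We begin with the sharpness of Theorem 1.

**Proposition 1.** *Consider stationary points for $m=2$ and $n=1$, with $a>0$ allowed to vary.*

*(i) For every $K_0>0$ there is a sequence along which $K\to K_0$ and $P(\theta\in C\mid Y)\to(1-\alpha)e^{-K_0}$.*

*(ii) If $0<b<1-\alpha/2$, then $P(\theta\in C\mid Y)/b^K$ is unbounded.*

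*Proof.* Take $(c_{11},c_{12})=(L,1)$ and let $a\to0$. Either keep $L$ fixed or put $L=e^{t/a}$ with $0<t<1$. The stationarity equation for $r=r_{11}$ is
$$\log\frac r{1-r}=\log L+\psi(a+r)-\psi(a+1-r).$$
The left side is the smaller as $r\to0$. It is the larger at $r=a^3$ when $a$ is small, because $\psi(x)=-1/x+O(1)$ near zero. So there is a solution with $0<r<a^3$. At this solution, with $B$ the Beta function,
$$\mathcal F=r\log\frac Lr-(1-r)\log(1-r)+\log\frac{B(a+r,a+1-r)}{B(a,a)}\to-\log2 .$$
Since $p(Y)=(1+L)/2$, we have $K=\log(1+L)+o(1)$.

The variational distribution function of $\pi_1$ is $\{1+o(1)\}x^{a+r}$, uniformly for $x\le1/2$. The endpoints of the interval for $\pi_1$ therefore satisfy $x_-^a\to\beta$ and $x_+^a\to1-\beta$. The exact posterior is
$$\frac1{1+L}\,\mathrm{Beta}(a,1+a)+\frac L{1+L}\,\mathrm{Beta}(1+a,a).$$
The first Beta distribution gives the interval probability $1-\alpha+o(1)$. The second gives it probability asymptotic to $ax_+^{1+a}=\exp[-\{\tau+o(1)\}/a]$.

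Taking $L=e^{K_0}-1$ proves (i). Taking $L=e^{t/a}$ gives $K\to\infty$ and $P(\theta\in C\mid Y)\ge\exp[-\{\tau/t+o(1)\}K]$. This proves (ii) when $t$ is close enough to 1. $\square$

In particular, the coefficient $\alpha/7$ in (10) has the correct order, since it cannot exceed $\tau<\alpha$. The stationary points used here need not be global maximisers. The remaining examples apply to all stationary points.

**Proposition 2.** *For every $m\ge3$ and $a>0$ there is a sample of size one for which $\mathrm{Cov}(\boldsymbol\pi)-\mathrm{Cov}_q(\boldsymbol\pi)$ has a negative eigenvalue at every stationary point.*

*Proof.* Take the single row $(2,1,0,\dots,0)$. Both posteriors make $\pi_3$ a $\mathrm{Beta}(a,T-a)$ variable, so the $(3,3)$ entry of the difference is zero. The $(1,3)$ entry is $a(r_{11}-2/3)/\{T^2(T+1)\}$. This is nonzero, because $r_{11}=2/3$ in (4) would require $\psi(a+2/3)=\psi(a+1/3)$. A nonnegative definite matrix cannot have these two entries. $\square$

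To obtain a large violation we use the fact that each $g_s$ falls short of $\lambda_s$. A group of many similar components is consequently underweighted, and its observations are passed to a competing component.

**Lemma 4.** *Let $a=1$ and $n=m-1\ge40$. Put $L_i^+=c_{i1}/\min_{s\ge2}c_{is}$ and $L_i^-=c_{i1}/\max_{s\ge2}c_{is}$, and suppose that*
$$\sum_iL_i^+\le1.85n,\qquad\sum_iL_i^-\ge1.75n,\qquad\sum_i(L_i^-)^2\le6n. \tag{14}$$
*Then $\mathbb E\pi_1\le8/n$ and $\mathbb E\pi_1^2\le128/n^2$, whereas $g_1>n/30$ at every stationary point.*

*Proof.* Condition on the ratios $\pi_s/(1-\pi_1)$, $s\ge2$. The exact posterior density of $\pi_1$ is then proportional to $(1-x)^{n-1}\prod_i(1-x+xL_i)$, for some $L_i\le L_i^+$. Its logarithm is concave, with derivative at zero at most
$$-(n-1)+0.85n\le-n/8 .$$
Thus $\pi_1$ is stochastically smaller than an exponential variable with rate $n/8$, which gives the moment bounds.

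At a stationary point, $\sum_{s\ge2}\lambda_s\le2n$. By (5), $\sum_{s\ge2}g_s\le G:=13n/8$ and $g_1>\sum_ir_{i1}$. Hence, by (4),
$$1>\sum_i\frac{L_i^-}{G+g_1L_i^-}\ge\sum_i\Big\{\frac{L_i^-}G-\frac{g_1(L_i^-)^2}{G^2}\Big\}\ge\frac{1.75n}G-\frac{6ng_1}{G^2}.$$
This gives $g_1>13n/384>n/30$. $\square$

The next result shows that the order of the factor in Theorem 4 is attained by typical samples from a univariate normal model.

**Theorem 5.** *There is an $\eta>0$ with the following property. Let $a=1$, let $p_1=\mathcal N(0,1)$, and let $p_s=\mathcal N(\mu_s,1)$ for $2\le s\le m$, where $|\mu_s-\sqrt{\log1.8}|\le\eta$. Draw $n=m-1$ observations from $p_1$. With probability tending to one as $m\to\infty$, every stationary point satisfies*
$$\mathrm{Var}_q(\pi_1)\ge\frac m{40000}\,\mathrm{Var}(\pi_1).$$

*Proof.* The ratio of $p_1$ to the $\mathcal N(\mu,1)$ density is $e^{-\mu y+\mu^2/2}$. When $\mu^2=\log1.8$, its first two moments under $p_1$ are $1.8$ and $1.8^3<6$. Both $L_i^+$ and $L_i^-$ lie between the infimum and the supremum of this ratio over the permitted range of $\mu$. By dominated convergence and the law of large numbers, (14) holds with probability tending to one if $\eta$ is small enough.

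On this event, and for $n\ge40$, we have $\lambda_1>n/30$, $T-\lambda_1\ge n$ and $T=2n+1$. Therefore
$$\mathrm{Var}_q(\pi_1)=\frac{\lambda_1(T-\lambda_1)}{T^2(T+1)}\ge\frac1{270n},$$
while $\mathrm{Var}(\pi_1)\le128/n^2$. The ratio is at least $n/34560\ge m/40000$. $\square$

Theorem 2 still applies here, so the excessive variance does not make the interval appreciably conservative. Some excess over the nominal level is nevertheless possible.

**Proposition 3.** *Let $a=1$ and $\alpha\in(0,1)$. With sufficiently many known components, there is a data set for which the equal-tailed interval for one weight has exact posterior probability greater than $1-\alpha$ at every stationary point.*

*Proof.* We first need a skewness property. Let $G$ be $\mathrm{Gamma}(2,1)$, and let $Q$ be the quantile function of $\log G$. We claim that
$$\sigma:=\int_\beta^{1-\beta}\{Q(u)-\mathbb E\log G\}\,du>0. \tag{15}$$
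The density of $\log G$ at $\log x$ is $x^2e^{-x}$. Suppose that it takes the value $j$ at $x_-(j)<2<x_+(j)$. The logarithmic mean of these two points is 2, and is less than their arithmetic mean, so $2-x_-<x_+-2$. The two tail probabilities at height $j$ are
$$\int_0^j\frac{dy}{2-x_-(y)}\qquad\text{and}\qquad\int_0^j\frac{dy}{x_+(y)-2},$$
so the left tail is always the larger. It follows that, for $u<1/2$, the density at $Q(1-u)$ exceeds that at $Q(u)$. Thus $Q(u)+Q(1-u)$ is strictly increasing on $(0,1/2)$, which proves (15).

Let $\sigma_T$ be the corresponding quantity for the logit $\theta$ of a $\mathrm{Beta}(2,T-2)$ variable. We may write $\theta=\log G-\log G'$, with $G'$ an independent $\mathrm{Gamma}(T-2,1)$ variable. Then $\theta+\log T\to\log G$ in $L^1$, so $\sigma_T\to\sigma$.

Now take $k\ge40$ observations and $k+1$ components, with every row equal to $(1.8,1,\dots,1)$. These data satisfy (14). Add a new component, under which these observations have likelihood zero. Add also a new observation, with likelihood 1 under the new component, $\varepsilon$ under component 1 and zero otherwise. Then $T=2k+3$.

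Let $\delta$ be the variational probability that the new observation has label 1. The argument of Lemma 4, applied to the first $k$ rows, still gives $g_1>k/30$. Hence
$$\frac\delta{1-\delta}=\frac{\varepsilon g_1}{e^{\psi(2-\delta)}}\ge\frac{\varepsilon k}{60}.$$
Since $g_1<T$, we also have $\delta\to0$ as $\varepsilon\to0$ with $k$ fixed, uniformly over stationary points.

The exact odds of the same event are $\varepsilon\bar M_1$, where $\bar M_1$ is computed from the first $k$ observations. By Lemma 4 they are at most $8\varepsilon(2k+1)/k\le17\varepsilon$.

Outside this event, the new weight has the exact conditional distribution $\mathrm{Beta}(2,T-2)$. Its variational distribution is $\mathrm{Beta}(2-\delta,T-2+\delta)$. Writing $\theta$ for its logit and $C$ for the variational interval, we obtain
$$P(\theta\in C\mid Y)\ge\frac{\mathbb E_q(e^{\delta\theta}\mathbf 1_C)}{\mathbb E_qe^{\delta\theta}}-17\varepsilon\ge1-\alpha+\delta\Big\{\sigma_T-\frac{1020}k+o(1)\Big\}$$
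as $\varepsilon\to0$. Choose $k$ so large that $\sigma_T>1020/k$, and then choose $\varepsilon$ small. $\square$

## 6 CONCLUSION

For one-parameter exponential families with missing data and log-concave priors, the inadequacy of equal-tailed variational intervals requires no asymptotics. It holds at every level and every stationary point, and the variational gap controls it from both sides. For Dirichlet mixing weights in general, the nominal level can be exceeded, but only up to the universal bound $\gamma(\alpha)$. The covariance ordering is less robust. With known components and the uniform prior it holds for all data sets only when $m=2$, and the worst overstatement of a variance is of exact order $m$.

We have not optimised the constants 7 and 40000, and we do not claim that $\gamma(\alpha)$ is attained by mixtures. Our results do not cover intervals for the means and precisions of a general normal mixture.
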